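# Exact Error Exponents for Convex Hull Feasibility Sampling on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who wants a representative data set must learn whether the available sources can be mixed to the desired group proportions. Niss, Sun and Tewari formulated this as convex hull feasibility and asked how reliably it can be decided on a fixed sampling budget. We determine the exact minimax error exponents for any number $k$ of sources and any number of groups. The answer follows from an adaptive version of Sanov's theorem. If the target $x$ has Tukey depth at least $m$ among the sources, the minimax probability that $n$ draws end with composition $q$ is $\exp(-n\frac mkD(q\|x)+o(n))$. Consequently, adaptive sampling multiplies the error exponent on infeasible instances by exactly $k/m$ at every attainable exponent on feasible instances. We also find an exact linear trade-off for policies that must handle instances arbitrarily close to the feasibility boundary.

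## 1 Introduction

Data are often gathered from sources whose demographic makeup is unknown. Mixing the sources can produce the desired group proportions exactly when those proportions lie in the convex hull of the source distributions. Niss, Sun and Tewari (2022) introduced the problem of testing this condition by adaptive sampling. They proved fixed-confidence bounds for two groups, and their simulations with two and three groups favor adaptive policies over uniform sampling. They closed by asking for the highest probability of a correct decision when the number of samples is fixed in advance.

Consider a survey team that can pay for $n$ interviews across $k$ towns. One way to test feasibility is to try to collect a balanced sample, and to report *feasible* if the attempt succeeds. If the towns cannot be balanced, success is very unlikely however they are chosen. If they can, an unlucky start in an essential town may send the team elsewhere. With three or more groups the team must also track an imbalance that can point in infinitely many directions. Errors made while learning the towns cannot be neglected, because they are among the rare events we want to measure.

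We show that this test is optimal when the sources are chosen correctly, and that the unknown direction costs nothing in the exponent.

**Contributions** We prove a lower bound for every policy, budget and number of groups (Theorem 1). An efficient policy matches its exponent without knowing the depth (Theorem 2). This gives the exact regions of achievable error exponents, with and without adaptivity (Theorem 3). A second policy determines the logarithm of the minimax error to first order even when the problem changes with the budget (Theorem 4). Finally, we give the exact cost of also being consistent on every feasible instance, however small its margin (Theorem 5).

### 1.1 Related Work

#### 1.1.1 Fair Sampling and Feasibility

Nargesian et al. (2021) collect prescribed group counts from several sources, without testing feasibility. Qiao and Tewari (2023) solve one-dimensional convex hull membership at asymptotically high fixed confidence, and extend their lower bound to higher dimensions. Gangrade et al. (2024) test the feasibility of linear programs with bandit feedback. The last two papers study stopping times, which do not determine fixed-budget exponents.

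#### 1.1.2 Fixed-Budget Pure Exploration

Locatelli et al. (2016) determine the thresholding bandit exponent up to constant factors. Komiyama et al. (2022) describe minimax rates for best arm identification through optimization problems over sampling rules. Degenne (2023) shows that in several tasks no policy is optimal on every instance. His examples include testing whether all scalar means exceed a threshold, where uniform sampling has the best worst-case ratio to a static oracle. That criterion is different from the trade-off between the two errors studied here.

#### 1.1.3 Active Hypothesis Testing

For one source, our trade-off is that of Hoeffding (1965). The closest result for several sources is by Kartik, Nayyar and Mitra (2020). They test for at most one anomalous component when the normal and anomalous distributions are both known. For homogeneous components they obtain an exponent $D/k$ for one error when the other decays subexponentially. This corresponds to an endpoint of our trade-off. We obtain the whole curve, with unknown distributions and with feasibility arising from arbitrary mixtures.

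Our lower bound uses their observation that a suitably averaged log-likelihood ratio does not depend on the policy. Sampling the source with the most extreme cumulative score appears in their paper and in Chandrasekaran and Karp (2014). Our scores come from reverse information projections (see Grünwald et al., 2024). We update them in the spirit of approachability (Blackwell, 1956; Abernethy et al., 2011). Lemma 1(b) is a known type of bound for adaptively chosen sources (see Brandão et al., 2020). Our second policy uses a tempered posterior, a standard device in density estimation (Zhang, 2006).

## 2 General Problem Definition

Let $\mathcal P$ be the set of distributions on $d\ge2$ groups. An instance is a tuple $p=(p_1,\dots,p_k)\in\mathcal P^k$ of unknown sources, with convex hull $H(p)$. The desired composition $x\in\mathcal P$ is known and has positive coordinates. We write $x_\epsilon=\{q\in\mathcal P:\|q-x\|_2<\epsilon\}$.

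### 2.1 Feasibility and Infeasibility

Fix a compact convex set $C\subset\mathcal P$ of acceptable compositions, with $x\in C$. Fix also a nonempty compact set $Z\subset\mathcal P$ of unacceptable compositions, disjoint from $C$. The set $Z$ need not be convex.

**Definition 2.1 (Feasible Case).** The *depth* of $p$ is the least number of sources whose deletion leaves a hull disjoint from $C$. For $1\le m\le k$, let $\mathcal E_m$ be the set of instances of depth at least $m$.

**Definition 2.2 (Infeasible Case).** Let $\mathcal E_{if}$ be the set of instances with $H(p)\subseteq Z$.

The class $\mathcal E_1$ consists of all instances whose hull meets $C$, and larger $m$ describes redundancy among the sources. For $C=\{x\}$, depth is the halfspace depth of Tukey (1975).

The main example is $C=\{x\}$ and $Z=\mathcal P\setminus x_\epsilon$. Then $\mathcal E_1$ and $\mathcal E_{if}$ are the $(x,0)$-feasible and $(x,\epsilon)$-infeasible instances of Niss et al. Taking $C$ to be a closed ball of radius less than $\epsilon$ gives their problem with any prescribed margin.

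### 2.2 Sampling Policy

At each time $t\le n$, a policy chooses a source $a_t$ using the past and possibly its own randomness. It then observes a group label $X_t\sim p_{a_t}$. After $n$ draws it outputs *feasible* or *infeasible*. Its worst-case errors are
$$e_f=\sup_{p\in\mathcal E_m}P_p(\textit{infeasible}),\qquad e_{if}=\sup_{p\in\mathcal E_{if}}P_p(\textit{feasible}).$$
A policy is *non-adaptive* if the sequence of sources is fixed in advance.

**Definition 2.3 (Achievable Exponents).** A pair $(B,A)$ of positive numbers is achievable if some sequence of policies has $e_f\le e^{-nB+o(n)}$ and $e_{if}\le e^{-nA+o(n)}$.

## 3 Fixed-Budget Feasibility Sampling

**Notation:** Put $\gamma=m/k$. Let $D$ be the Kullback–Leibler divergence, and let $D(q\|S)=\inf_{y\in S}D(q\|y)$. The *composition* $\hat q_n$ is the empirical distribution of all $n$ labels, regardless of source. Its possible values form the set $\mathcal T_n$ of types. The remainder terms use
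$$F=\log\frac1{\min_jx(j)},\quad \Lambda=1+\log(n+1),\quad N=\lceil nde^F\rceil,\quad J=kd\,(1+\log(N+1)).$$

### 3.1 Error Lower Bounds

**Theorem 1 (Lower bound).** For every policy and every $q\in\mathcal T_n$,
$$\sup_{p\in\mathcal E_m}P_p(\hat q_n=q)\ge(n+1)^{-d}e^{-\gamma nD(q\|C)}.$$
Moreover, at least one of the following holds:
$$e_f\ge\tfrac12(n+1)^{-d}e^{-\gamma nD(q\|C)},\qquad e_{if}\ge\tfrac12(n+1)^{-d}e^{-nD(q\|Z)}.$$

Intuitively, suppose that every source looks like $q$. A feasible instance can explain this by bad luck at only $m$ sources, and the policy does not know which ones to check. The lower bounds are proved in Appendix A.1.

### 3.2 Sampling Policies

Our adaptive policies measure imbalance with a *bet*, which takes the role of the direction of greatest uncertainty in Niss et al.

**Definition 3.1 (Bet).** Divide time into blocks of length $b$, the last possibly shorter. At the start of a block, let $v(j)$ be $b$ plus the number of labels $j$ seen so far. Normalize $v$ to a distribution $q$, and let $y\in C$ minimize $D(q\|y)$. The bet for the block is $f(j)=q(j)/y(j)$.

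The bet is large on overrepresented groups. When $C=\{x\}$ it is simply $q/x$.

#### 3.2.1 Uniform

This baseline draws $\lfloor n/k\rfloor$ labels from each source and ignores the remaining budget.

#### 3.2.2 Lowest Score

This policy samples the source that has contributed least to the imbalance during the current block. It does not use $m$ or $Z$.

> **Algorithm 1: Lowest Score**
>
> **input:** $k$, $n$, $C$.
>
> For each block of length $b=\lceil\sqrt n\rceil$:
> 1. Compute the bet $f$ and reset the scores $Y_1,\dots,Y_k$ to zero.
> 2. At each time $t$ in the block, sample $a_t\in\arg\min_iY_i$ and add $\log f(X_t)$ to $Y_{a_t}$.

#### 3.2.3 Vote

Resetting the scores leaves a remainder of order at least $\sqrt n$ in our bound, which matters when $C$ and $Z$ are close. The next policy avoids resets by letting candidate feasible instances vote for sources. Its running time is exponential in $kd$.

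> **Algorithm 2: Vote**
>
> **input:** $k$, $n$, $C$, $m$, and a level $L>0$.
>
> Set $\eta=\sqrt{J/((1+F)L)}$ and $\omega=\eta/(1+\eta)$. Form the finite set $\Theta$ by rounding every entry of every $p\in\mathcal E_m$ up to a multiple of $1/N$.
>
> At each time $t$:
> 1. Compute the bet $f$ with block length $b=1$.
> 2. Give $\theta\in\Theta$ weight proportional to $\prod_{r<t}\theta_{a_r}(X_r)^\omega$.
> 3. Let $\theta$ vote for every source $i$ with $\theta_i\cdot f\le1+1/n$.
> 4. Sample the source with the greatest weight of votes, breaking ties by index.

### 3.3 Error Upper Bounds

**Theorem 2 (Adaptive Sanov bound).** Let $p\in\mathcal E_m$.

(a) Under Lowest Score,
$$E_p\,e^{\gamma nD(\hat q_n\|C)}\le\exp\big(\lceil\sqrt n\rceil(4d\Lambda+2mF)\big).$$

(b) Under Vote with level $L$,
$$P_p\big(\gamma nD(\hat q_n\|C)\ge L\big)\le\exp\Big(-L+2\sqrt{(1+F)JL}+4J\Big).$$

By Markov's inequality, Lowest Score matches the first exponent in Theorem 1 for all $q$ and all $m$ at once. The minimax rate function is therefore $\gamma D(\cdot\|C)$.

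**Theorem 3 (Exact exponents).**

(a) The pair $(B,A)$ is achievable if and only if no $q\in\mathcal P$ satisfies
$$\gamma D(q\|C)<B\quad\text{and}\quad D(q\|Z)<A.$$
Every achievable pair is attained by Lowest Score, reporting *feasible* when $\gamma D(\hat q_n\|C)<B$.

(b) The pair $(B,A)$ is achievable by non-adaptive policies if and only if no $q\in\mathcal P$ satisfies
$$\gamma D(q\|C)<B\quad\text{and}\quad\gamma D(q\|Z)<A.$$
Every such pair is attained by Uniform with a suitable decision rule.

Thus $(B,A)$ is achievable without adaptivity exactly when $(B,\frac kmA)$ is achievable with it. The optimal adaptive decision needs only the final group counts.

**Theorem 4 (Finite budget).** Let $e_n^*$ be the infimum of $\max(e_f,e_{if})$ over all policies, and let
$$L_n=n\min_{q\in\mathcal T_n}\max\{\gamma D(q\|C),\,D(q\|Z)\}.$$
Then
$$L_n-2\sqrt{(1+F)JL_n}-4J\ \le\ \log\frac1{e_n^*}\ \le\ L_n+d\log(n+1)+\log2.$$

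In particular, $\log(1/e_n^*)\sim L_n$ whenever $L_n/((1+F)J)\to\infty$, even if $k,m,d,C$ and $Z$ vary with $n$. The upper bounds are proved in Appendices A.2 and A.3.

## 4 Feasibility Sampling without a Margin

Niss et al. ask for a correct answer on every $(x,\epsilon)$-feasible instance, even when the hull barely enters $x_\epsilon$. We now determine the cost of that requirement.

Let $k\ge2$, $0<\epsilon<\min_jx(j)$, $C=\{x\}$ and $Z=\mathcal P\setminus x_\epsilon$. Define
$$R=\min_{z\in Z}D(z\|x),\qquad I(p)=\inf_{q\in x_\epsilon}D(q\|H(p)).$$
Suppose Lowest Score reports *feasible* when $\hat q_n\in x_\epsilon$. By Theorem 2(a), its error exponent is at least $R/k$ whenever $x\in H(p)$. By Lemma 1(b) below, its exponent is at least $I(p)$ on every infeasible instance. The next theorem says what fractions of these two exponents a consistent policy can keep.

**Theorem 5 (Cost of consistency).** Let $\alpha,\beta\in(0,1]$. Consider the following requirements on a sequence of policies, for each fixed instance $p$:

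1. If $H(p)\cap x_\epsilon\ne\emptyset$, then $P_p(\textit{infeasible})\to0$.
2. If $x\in H(p)$, then $P_p(\textit{infeasible})\le e^{-n\beta R/k+o(n)}$.
3. If $H(p)\cap x_\epsilon=\emptyset$, then $P_p(\textit{feasible})\le e^{-n\alpha I(p)+o(n)}$.

They can be met together if and only if
$$\alpha+\Big(1-\frac1k\Big)\beta\le1.$$

Uniform attains the endpoint $(\alpha,\beta)=(1/k,1)$, so it lies on the optimal frontier. At the other end, a consistent policy that keeps all of $I(p)$ keeps no positive fraction of $R/k$. The following policy attains the whole frontier.

> **Algorithm 3: Commit and Check**
>
> **input:** $k$, $n$, $x$, $\epsilon$, $\beta$.
> 1. Sample each source $\lceil\sqrt n\rceil$ times. Find mixture weights $\lambda$ minimizing $\|\sum_i\lambda_i\hat p_i-x\|_2$, where $\hat p_i$ is the empirical distribution of source $i$. Let $n'$ be the remaining budget.
> 2. Make up to $\lfloor(1-\beta)n'\rfloor$ draws, choosing sources independently from $\lambda$. Abort after the $t$-th of these draws if $t>\sqrt n$ and their composition is outside $x_\epsilon$.
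> 3. After an abort, run Lowest Score afresh on the remaining budget. Report *feasible* exactly when the composition of these new draws lies in $x_\epsilon$.
> 4. If there was no abort, run Uniform afresh on the remaining budget. Report *feasible* exactly when the hull of the new empirical distributions meets $x_\epsilon$.

## 5 Examples

Suppose the two errors matter equally, and write
$$V(\gamma)=\min_q\max\{\gamma D(q\|C),D(q\|Z)\}.$$
By Theorem 3, the best adaptive exponent is $V(\gamma)$ and the best non-adaptive exponent is $\gamma V(1)$.

**Small tolerance.** Take $C=\{x\}$ and $Z=\mathcal P\setminus x_\epsilon$, and let $\epsilon\to0$. The value is $O(\epsilon^2)$, so Pinsker's inequality places the optimizers within $O(\epsilon)$ of $x$. There $D(q\|z)\sim\frac12\|q-z\|_x^2$, where $\|v\|_x^2=\sum_jv(j)^2/x(j)$. In this norm the distance from $x$ to $Z$ is $\epsilon/\sigma$, where $\sigma^2$ is the largest eigenvalue of $\operatorname{diag}(x)-xx^\top$. Balancing the two terms along a shortest segment gives
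$$V(\gamma)\sim\frac{\epsilon^2}{2\sigma^2(1+\sqrt{k/m})^2},\qquad \gamma V(1)\sim\frac{\epsilon^2}{8\sigma^2\,k/m}.$$
For $m=1$ and the ten sources used by Niss et al., the ratio is about $2.31$. It tends to $4$ as $k/m\to\infty$.

**A nearly pure target.** Take $d=2$, $x=(\xi,1-\xi)$, $C=\{x\}$ and $Z=\{z:z(1)\ge1/2\}$. As $\xi\to0$, the first divergence diverges unless $q(1)\to0$. Hence $V(\gamma)\to\log2$ for every fixed $\gamma$. The ratio tends to $k/m$, which is the largest possible value because $V(\gamma)\le V(1)$.

## 6 Summary and Discussion

We have determined how far any policy can improve on Uniform in minimax fixed-budget feasibility sampling. Relative to testing a single source, non-adaptive sampling loses a factor $k/m$ in both exponents. Adaptive sampling recovers all of this loss on the infeasible side and none on the feasible side, for any number of groups.

These results have limits. Optimality is over the classes $\mathcal E_m$ and $\mathcal E_{if}$, and particular instances may allow larger exponents. We do not address expected stopping times at fixed confidence. We also do not know whether an efficient policy attains the remainder in Theorem 4. Finally, Theorem 5 asks only for consistency when the hull meets $x_\epsilon$ but misses $x$. The trade-off under prescribed exponents for those instances remains open.

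## Appendix A Proofs

We use two standard facts (Cover and Thomas, 2006, Section 11.1). First, $|\mathcal T_n|\le(n+1)^d$. Second, $n$ independent draws from $q\in\mathcal T_n$ have composition $q$ with probability at least $(n+1)^{-d}$. For $z\in\mathcal P$, we write $P_z$ for the law of a run in which every source equals $z$.

### A.1 Lower Bounds

**Proof of Theorem 1.** Take $y\in C$ with $D(q\|y)<\infty$. For each $m$-element set $S$ of sources, let $p^S$ equal $y$ on $S$ and $q$ elsewhere. Deleting fewer than $m$ sources leaves a copy of $y$, so $p^S\in\mathcal E_m$.

Let $G\subseteq\{\hat q_n=q\}$ be an event determined by the run. Then
$$P_{p^S}(G)=E_q\Big[\mathbf 1_G\prod_{t:\,a_t\in S}\frac{y(X_t)}{q(X_t)}\Big].$$
Each source belongs to a fraction $\gamma$ of the sets $S$. Averaging over $S$ and applying the arithmetic–geometric mean inequality gives
$$\max_SP_{p^S}(G)\ge E_q\Big[\mathbf 1_G\prod_{t=1}^n\Big(\frac{y(X_t)}{q(X_t)}\Big)^\gamma\Big]=e^{-\gamma nD(q\|y)}P_q(G).\tag{1}$$
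For $z\in Z$, the instance with all sources equal to $z$ lies in $\mathcal E_{if}$, and
$$P_z(G)=e^{-nD(q\|z)}P_q(G).\tag{2}$$

Choose $y$ and $z$ to minimize the divergences. Under $P_q$ the labels are independent draws from $q$, so $P_q(\hat q_n=q)\ge(n+1)^{-d}$. The first claim follows from (1).

For the second claim, split $\{\hat q_n=q\}$ according to the output. One part has at least half of its $P_q$-probability. Apply (1) if the output on that part is *infeasible*, and (2) otherwise. ∎

**Proof of necessity in Theorem 3.** (a) Suppose $\gamma D(q\|y)<B$ and $D(q\|z)<A$ for some $y\in C$ and $z\in Z$. Choose types $q_n\to q$ supported on the support of $q$. Their divergences to $y$ and $z$ converge to those of $q$. Theorem 1 then contradicts achievability.

(b) Suppose $\gamma D(q\|y)<B$ and $\gamma D(q\|z)<A$. Let $S$ contain the $m$ least sampled sources. Together they receive at most $r=\lfloor\gamma n\rfloor$ draws. The instance with $y$ on $S$ and $z$ elsewhere lies in $\mathcal E_m$, and the instance with $z$ everywhere lies in $\mathcal E_{if}$.

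Simulating the sources outside $S$ turns the policy into a test of $y$ against $z$ from $r$ samples, with errors at most $e_f$ and $e_{if}$. Apply (1) and (2) to this test, with $k=m=1$ and type $q_r$. We obtain
$$e_f\ge e^{-\gamma nD(q\|y)-o(n)}\quad\text{or}\quad e_{if}\ge e^{-\gamma nD(q\|z)-o(n)},$$
a contradiction. ∎

**Proof of necessity in Theorem 5.** We construct a source that looks barely acceptable for a long time and then changes.

Let $z_0$ attain $R$. Moving toward $x$ decreases the divergence, so $\|z_0-x\|_2=\epsilon$. In particular $z_0$ has positive coordinates. Put $u=z_0-x$, a nonconstant vector, and define
$$z_s(j)=z_0(j)e^{su(j)}/M(s),\qquad s\in\mathbb R,$$
where $M(s)$ normalizes.

Every $q\in x_\epsilon$ has $u\cdot q<u\cdot z_0$, and $u\cdot z_s$ increases with $s$. Hence for $s>0$ we have $z_s\in Z$, and every $q\in x_\epsilon$ satisfies
$$D(q\|z_s)=D(q\|z_0)-s\,u\cdot q+\log M(s)\ge D(z_0\|z_s)>0.\tag{3}$$
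The derivative of $\|z_s-x\|_2^2$ at zero is $2\operatorname{Var}_{z_0}(u)>0$. Thus $z_{-c}\in x_\epsilon$ for small $c>0$.

Fix $s>0$ and $0<\tau<\alpha$. Take $c>0$ small enough that $z_{-c}\in x_\epsilon$ and
$$\tau D(z_{-c}\|z_s)<\alpha D(z_0\|z_s).\tag{4}$$
Let $Q$ be the law of a run in which the first $\lfloor\tau n\rfloor$ draws from source 1 follow $z_{-c}$, and all other draws follow $z_s$. Let $n_i$ count the draws from source $i$.

We use the following change of measure for a fixed instance $p$ with positive entries. Let $\mathcal K$ be the sum, over the draws made, of the divergence from each draw's law under $Q$ to its law under $p$. Under $Q$, the log-likelihood ratio minus $\mathcal K$ is a sum of $n$ bounded martingale differences. It is therefore at most $n^{2/3}$ with probability tending to one. So along any subsequence on which $Q(G)$ is bounded away from zero,
$$\mathcal K\le nr\text{ on }G\quad\Longrightarrow\quad P_p(G)\ge e^{-nr-o(n)}.\tag{5}$$

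*Step 1: $Q(\textit{feasible})\to0$.* Otherwise (5) gives $P_{z_s}(\textit{feasible})\ge e^{-n\tau D(z_{-c}\|z_s)-o(n)}$ along a subsequence. By (3) and (4), this violates requirement 3.

*Step 2: $Q(\textit{infeasible},\,n_1\le\tau n)\to0$.* On the event $n_1\le\tau n$, the law $Q$ agrees with that of the instance $(z_{-c},z_s,\dots,z_s)$. The hull of this instance meets $x_\epsilon$, so requirement 1 applies.

*Step 3: some other source is neglected.* With $Q$-probability tending to one, the output is *infeasible* and $n_1>\tau n$. Hence, along a subsequence, some fixed $i\ge2$ satisfies
$$Q\Big(\textit{infeasible},\ n_i\le\frac{(1-\tau)n}{k-1}\Big)\ge\frac1k.$$
Apply (5) to the instance with $x$ at source $i$ and $z_s$ elsewhere. Requirement 2 yields
$$\frac{\beta R}k\le\tau D(z_{-c}\|z_s)+\frac{1-\tau}{k-1}D(z_s\|x).$$
Let $c\to0$, then $s\to0$, then $\tau\to\alpha$. We get $\beta R/k\le(1-\alpha)R/(k-1)$. Since $R>0$, this is the claimed inequality. ∎

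### A.2 Upper Bounds

**Lemma 1.**

(a) Let $S\subseteq\mathcal P$ be compact and convex, and let $y^*\in S$ attain $D(q\|S)<\infty$. Put $f=q/y^*$ on the support of $q$ and $f=0$ elsewhere. Then $y\cdot f\le1$ for all $y\in S$.

(b) For every policy and instance, $P_p(\hat q_n=q)\le e^{-nD(q\|H(p))}$.

(c) Every bet satisfies $0<f\le e^F$. If $p\in\mathcal E_m$, at least $m$ sources satisfy $p_i\cdot f\le1$.

*Proof.* (a) The right derivative of $s\mapsto D(q\|(1-s)y^*+sy)$ at zero is $1-y\cdot f$. It is nonnegative by minimality.

(b) If the divergence is infinite, then $q$ gives mass to a group that no source produces, and the probability is zero. Otherwise apply (a) with $S=H(p)$. The product $\prod_tf(X_t)$ has expectation at most one under any policy. On $\{\hat q_n=q\}$ it equals $e^{nD(q\|H(p))}$.

(c) The bet is positive by construction, and $x\cdot f\le1$ gives $f\le e^F$. Delete all sources with $p_i\cdot f\le1$. Every mixture $y$ of the remaining sources has $y\cdot f>1$, so it lies outside $C$ by (a). At least $m$ sources must have been deleted. ∎

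Let $f_t$ be the bet in force at time $t$, and put $W_t=\prod_{r\le t}f_r(X_r)$.

**Lemma 2.** For every block length $b$ and every label sequence,
$$nD(\hat q_n\|C)\le\log W_n+3bd\Lambda.$$

*Proof.* For a nonnegative vector $v\neq0$ with sum $|v|$, define
$$\Phi(v)=|v|\,D\big(v/|v|\,\big\|\,C\big)=\min_{y\in C}\sum_jv(j)\log\frac1{y(j)}-|v|\,h(v/|v|),$$
where $h$ is the entropy.

Consider a block with $v,q,y,f$ as in Definition 3.1. Let $w$ be its vector of label counts, and let $q'=(v+w)/|v+w|$. Then
$$\Phi(v+w)\le|v+w|D(q'\|y)=\Phi(v)+\sum_jw(j)\log f(j)+|v+w|D(q'\|q).$$
We have $q'-q=(w-|w|q)/|v+w|$. Bounding $D$ by the chi-square divergence gives
$$|v+w|D(q'\|q)\le\frac{\sum_jw(j)^2/q(j)-|w|^2}{|v+w|}\le\sum_j\frac{w(j)^2}{v(j)}\le2b\sum_j\log\frac{v(j)+w(j)}{v(j)}.$$
The last step uses $w(j)\le b\le v(j)$ and $r\le2\log(1+r)$ for $r\in[0,1]$. Summing over blocks, with $v_0=(b,\dots,b)$, gives
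$$\Phi(v_0+n\hat q_n)-\Phi(v_0)\le\log W_n+2bd\Lambda.$$

The minimum in the definition of $\Phi$ is superadditive in $v$. Also, the entropy of a mixture exceeds the average entropy by at most the entropy of the mixing weights. Therefore
$$\Phi(v_0+n\hat q_n)-\Phi(v_0)\ge nD(\hat q_n\|C)-bd\log\Big(1+\frac n{bd}\Big)-n\log\Big(1+\frac{bd}n\Big).$$
The two subtracted terms total at most $bd\Lambda$. ∎

**Proof of Theorem 2(a).** Condition on the history before a block, which fixes $f$. Let $U$ be the largest value of $\min_iY_i$ during the block, including at its start. Each draw adds at most $F$ to the total score, so $0\le U\le bF/k$.

A source is sampled only when its score is minimal, so every final score is at most $U+F$. The block therefore multiplies $W^\gamma$ by
$$e^{\gamma\sum_iY_i}\le e^{m(U+F)}.$$

Generate the block's observations from $k$ independent sequences, one for each source. Lemma 1(c) gives $m$ sources with $p_i\cdot f\le1$. For each of them, the partial products of $f$ along its sequence form a nonnegative supermartingale starting at one. By Ville's inequality, these products ever reach $e^u$ with probability at most $e^{-u}$.

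If $U\ge u$, this has happened in all $m$ independent sequences. Thus $P(U\ge u)\le e^{-mu}$, and
$$Ee^{mU}=1+\int_0^{bF/k}me^{mu}P(U>u)\,du\le1+bF\le be^F.$$
The conditional expected factor of each block is therefore at most $be^{2mF}$. There are at most $b$ blocks, so $\log E_pW_n^\gamma\le b(\Lambda+2mF)$. Lemma 2 completes the proof. ∎

**Proof of Theorem 2(b).** Put $c_0=1/(1+\eta(1+F))$ and $s=\gamma c_0$. We first show that
$$(1-c+ce^g)^{-\eta}\le1-\eta cg\qquad\text{for }0<c\le c_0,\ g\le F.\tag{6}$$
The right side is positive. Let $\psi(g)=(1-\eta cg)^{-1/\eta}$. Then $\psi(0)=1$, $\psi'(0)=c$, and
$$(\log\psi')'(g)=\frac{(1+\eta)c}{1-\eta cg}\le1.$$
Hence $\psi'(g)\le ce^g$ for $0\le g\le F$, with the reverse inequality for $g\le0$. Integrating from zero gives $\psi(g)\le1-c+ce^g$, which is (6).

*One round.* Write $E_\rho$ for the average over $\Theta$ with the current normalized weights. These weights are well defined because the rounding of $(x,\dots,x)$ has positive entries. Rounding increases each row sum, and each value $p_i\cdot f$, by at most $de^F/N\le1/n$. By Lemma 1(c), every $\theta$ votes for at least $m$ sources. The chosen source $a$ thus receives a share $\gamma'\ge\gamma$ of the weight.

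Let $c=s/\gamma'\le c_0$. Put $\phi_\theta=1-c+cf$ if $\theta$ votes for $a$, and $\phi_\theta=1$ otherwise. In both cases $\theta_a\cdot\phi_\theta\le1+1/n$. By (6),
$$E_\rho\big[\phi_\theta(j)^{-\eta}\big]\le1-\eta s\log f(j)\le f(j)^{-\eta s}.$$
Since $\eta=\omega/(1-\omega)$, Hölder's inequality gives
$$\big(E_\rho[\theta_a(j)^\omega]\big)^{1/\omega}\le E_\rho[\theta_a(j)\phi_\theta(j)]\,\big(E_\rho[\phi_\theta(j)^{-\eta}]\big)^{1/\eta}.$$
Combining these bounds and summing over $j$,
$$\sum_jf(j)^s\big(E_\rho[\theta_a(j)^\omega]\big)^{1/\omega}\le1+\frac1n.\tag{7}$$

*All rounds.* The policy is deterministic, so
$$\Psi_t=W_t^s\Big(\sum_{\theta\in\Theta}\prod_{r\le t}\theta_{a_r}(X_r)^\omega\Big)^{1/\omega}$$
is a function of the first $t$ labels. By (7), summing $\Psi_{t+1}$ over the next label gives at most $(1+1/n)\Psi_t$. The sum of $\Psi_n$ over all label sequences is therefore at most $e|\Theta|^{1/\omega}$.

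The rounding of $p$ belongs to $\Theta$ and dominates $p$ entrywise. So for each sequence, $\Psi_n$ is at least $W_n^s$ times its probability under $p$. Since $|\Theta|\le(N+1)^{kd}$,
$$E_pW_n^s\le e|\Theta|^{1+1/\eta}\le e^{J+J/\eta}.$$
Now use Lemma 2 with $b=1$, Markov's inequality, $d\Lambda\le J$ and $c_0\ge1-\eta(1+F)$. They give
$$\log P_p\big(\gamma nD(\hat q_n\|C)\ge L\big)\le-c_0L+4J+J/\eta\le-L+\eta(1+F)L+J/\eta+4J.$$
Substituting the value of $\eta$ finishes the proof. ∎

**Proof of sufficiency in Theorem 3(a).** Theorem 2(a) and Markov's inequality give $e_f\le e^{-nB+o(n)}$. By hypothesis, every accepted type has $D(q\|Z)\ge A$. If $H(p)\subseteq Z$, Lemma 1(b) bounds the probability of each such type by $e^{-nA}$. Hence $e_{if}\le(n+1)^de^{-nA}$. ∎

**Proof of Theorem 4.** For the right inequality, apply Theorem 1 to a type attaining $L_n$.

For the left inequality, run Vote with $L=L_n$, which is positive because $C$ and $Z$ are disjoint compact sets. Report *feasible* when $\gamma nD(\hat q_n\|C)<L_n$. Theorem 2(b) gives the required bound on $e_f$. Every accepted type has $nD(q\|Z)\ge L_n$, so Lemma 1(b) gives $e_{if}\le(n+1)^de^{-L_n}\le e^{J-L_n}$. ∎

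### A.3 Upper Bounds for Uniform and Commit and Check

With $r$ independent draws from each source, Lemma 1(b) applied source by source and a count of types give
$$P_p\Big(\sum_iD(\hat p_i\|p_i)\ge u\Big)\le(r+1)^{kd}e^{-ru}.\tag{8}$$
For any mixture weights $\lambda$ and any instance $p$, joint convexity gives
$$D\Big(\sum_i\lambda_i\hat p_i\,\Big\|\,\sum_i\lambda_ip_i\Big)\le\big(\max_i\lambda_i\big)\sum_iD(\hat p_i\|p_i).\tag{9}$$

**Proof of sufficiency in Theorem 3(b).** We first show that every instance in $\mathcal E_m$ has a mixture in $C$ with all weights at most $1/m$. This is the familiar comparison of halfspace depth with the zonoid depth of Koshevoy and Mosler (1997).

The weights giving a mixture in $C$ form a nonempty compact convex set. Given a probability vector $c$ on the sources, delete the $m-1$ sources with the largest $c_i$. The remaining sources have $c_i\le1/m$ and still have a mixture $\lambda$ in $C$, so $\lambda\cdot c\le1/m$. By the minimax theorem, a single $\lambda$ works for every $c$. Taking $c$ to be each coordinate vector proves the claim.

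Run Uniform, and report *feasible* if some $p'\in\mathcal E_m$ satisfies $\sum_iD(\hat p_i\|p_i')<kB$. By (8), $e_f\le e^{-nB+o(n)}$.

Suppose the policy accepts when $p\in\mathcal E_{if}$. Take the weights $\lambda$ just constructed for $p'$, and put $q=\sum_i\lambda_i\hat p_i$. Applying (9) to $p'$ gives $\gamma D(q\|C)<B$, so $\gamma D(q\|Z)\ge A$ by hypothesis. Applying (9) to $p$ then gives $\sum_iD(\hat p_i\|p_i)\ge kA$. By (8), $e_{if}\le e^{-nA+o(n)}$. ∎

**Proof of sufficiency in Theorem 5.** Use Commit and Check. We have $n'=n-o(n)$, and the final stage always has a budget of at least $\beta n'$.

*Requirement 1.* Suppose $H(p)$ meets $x_\epsilon$. The pilot estimates are consistent. So for some fixed $\zeta>0$, the mixture $\sum_i\lambda_ip_i$ is within $\epsilon-\zeta$ of $x$ with probability tending to one. Hoeffding's inequality and a union bound over $t>\sqrt n$ show that an abort has vanishing probability. The Uniform stage then accepts with probability tending to one, by the law of large numbers.

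*Requirement 2.* Let $x=\sum_i\lambda_i^*p_i$, and condition on the history before the final stage. If Lowest Score rejects, its composition $q$ has $D(q\|x)\ge R$. If Uniform rejects, then $\sum_i\lambda_i^*\hat p_i\in Z$, so $\sum_iD(\hat p_i\|p_i)\ge R$ by (9). By Theorem 2(a) with $m=1$ and by (8), respectively, each has conditional probability at most $e^{-n\beta R/k+o(n)}$.

*Requirement 3.* Write $I=I(p)$. If $I=\infty$, some group is never observed and the policy never accepts. Otherwise, Lemma 1(b) shows that, given the past, the next $r$ draws have composition in $x_\epsilon$ with probability at most $(n+1)^de^{-rI}$.

Suppose the policy aborts at draw $t$ of step 2 and then accepts. The last $n'-t$ draws have composition in $x_\epsilon$. So do the first $t-1$ draws of step 2, unless $t-1\le\sqrt n$. Summing over $t$, this branch has probability at most
$$n(n+1)^{2d}e^{-(n'-1-\sqrt n)I}=e^{-nI+o(n)}.$$

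The probability of no abort is at most $e^{-(1-\beta)nI+o(n)}$. If Uniform then accepts, (9) gives $\sum_iD(\hat p_i\|p_i)\ge I$. By (8), this has conditional probability at most $e^{-\beta nI/k+o(n)}$.

The total probability of acceptance is therefore at most
$$\exp\Big(-n\Big(1-\beta+\frac\beta k\Big)I+o(n)\Big).$$
The hypothesis of the theorem says that $\alpha\le1-\beta+\beta/k$, so requirement 3 holds. ∎
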